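# Stable Spectral Super-resolution With Prior Knowledge at the Critical Sample Count, for Random Tones and Every Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed for stable local estimation of a spectrally sparse signal when the sampling pattern is not ours to choose. The $s$ tones have independent uniform phases and independent frequencies whose common density is bounded by $\rho$. Of these frequencies, $p$ are known exactly. For every set of $m\ge(1+\varepsilon)\rho(3s-p)/2$ integer sample times, the Cramér–Rao bounds of all but an expected fraction $b$ of the tones are within a constant factor of those of an isolated tone. The factor depends only on $\varepsilon$, $b$, $\rho$ and a clustering number $\nu$ of the pattern. This number is at most the undersampling ratio, and is bounded with high probability for random patterns. For piecewise constant densities with maximum $\rho$, no smaller leading constant works for every pattern. We also show that constrained atomic norm minimization is exact and stable, with high probability, from any $(5/2+\varepsilon)\rho s$ samples. For this, each frequency must be known to within $\exp(-O(\log^3(\nu s)))$ Rayleigh lengths, where $\varepsilon$ and $\rho$ are held fixed.

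## I. Introduction

Spectral estimates often have to be computed from whichever samples survive. Sensors fail, pulses are blanked, and array geometries are fixed in advance. Prior knowledge of the spectrum can compensate for the missing data. A signal with $s$ tones has $3s$ real parameters, and each complex sample supplies two real numbers. If $p$ frequencies are known, one may therefore hope to work with about $(3s-p)/2$ samples, wherever they are located.

Guarantees for grid-free recovery ask for more. Total variation minimization recovers separated frequencies from consecutive samples [2]. Atomic norm minimization recovers separated frequencies with random phases from about $s\log s\log n$ samples drawn at random out of $n$ [3].

Mishra, Cho, Kruger and Xu [1] incorporated probabilistic priors, block priors and known poles into this framework. Their Theorem VI.3 places no condition on the sampling pattern. It states that any $3s$ samples almost surely recover $s$ random frequencies, provided that each frequency is known to lie in a sufficiently small block. The proof shows that a determinant is a nonzero polynomial. It gives neither the size of the blocks nor the sensitivity to noise.

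A nonzero determinant need not mean stability. Even with all frequencies known, $s$ consecutive samples of $s$ random tones give a matrix whose least singular value is exponentially small in $\sqrt s$ [4]. The question is whether a small excess over the parameter count restores stability for every pattern.

In this paper, we show that it does for uniformly distributed frequencies and phases. For other frequency densities, the count must be multiplied by the peak of the density. Our main result, Theorem III.1, bounds the noise gain of a typical tone independently of the number of tones. The pattern enters only through a clustering number, and no frequency separation or incoherence is assumed. The theorem also bounds the least singular value of the associated confluent Vandermonde matrix. For block priors, this yields a block size and an error bound for the program of [1]. For known poles, it shows that each known frequency saves half a sample under the uniform prior.

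Our constants are not meant for numerical use. The statements that cover all tones simultaneously lose a quasi-polynomial factor, whereas we only know that a polynomial loss is necessary. We do not claim that the factor $5/2$ for the convex program is optimal.

Several lines of earlier work are related. The count $3s/2$ is classical for noiseless generic identifiability with unambiguous arrays [5]. For consecutive samples and separated frequencies, conditioning was studied in [6] and the Fisher information in [7]. Tucci and Whiting [4] considered random Vandermonde matrices with arbitrary exponents and studied their limiting moments. Random subdictionaries are well conditioned under an incoherence assumption and with logarithmic oversampling [8]. Sampling schemes for general spectral priors use random sample times and logarithmic oversampling [9]. Haikin and Zamir [10] studied noise amplification at fixed redundancy, and observed that its average over the components diverges for low-pass frames. This is why we bound its distribution.

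Our proof differentiates an approximate linear dependence and then counts dimensions. In this it resembles the method of multiplicities [11] and the Wronskian construction of subspace designs [12]. The quantitative tools are a weak-type bound for logarithmic derivatives [13], Forster's rescaling [14], and the trace exponential method [15].

## II. Problem Formulation

We observe the signal
$$x[l]=\sum_{j=1}^s c_je^{i2\pi f_jl},\qquad c_j=|c_j|e^{i\phi_j}\ne0,$$
on a fixed set $\mathcal M=\{l_1<\dots<l_m\}\subseteq\{0,\dots,n-1\}$. The frequencies have a common density $p_F\le\rho$ on $\mathbb R/\mathbb Z$, so $\rho\ge1$. The phases are uniform. All frequencies and phases are independent. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise.

The *clustering number* of $\mathcal M$ is the least $\nu\ge1$ such that
$$\frac{l_{t+g}-l_t}{n}\ge\frac1\nu\Big(\frac gm\Big)^3\qquad(1\le t<t+g\le m).\tag{II.1}$$
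Since $l_{t+g}-l_t\ge g$, we always have $\nu\le n/m$.

For a uniformly random $m$-subset, $\nu\le6$ with probability at least $1-C/m$, however large $n$ is. Indeed, count the ways to choose an element of $\mathcal M$ and $g$ later elements within distance $n(g/m)^3/6$ of it. The expected count is at most
$$m\Big(\frac{eg^2}{6m^2}\Big)^g\le \frac{g^2}{m}\Big(\frac e6\Big)^g,$$
and the sum over $g$ is at most $C/m$.

Define the normalized atom and derivative by
$$a(f)=m^{-1/2}\big(e^{i2\pi fl}\big)_{l\in\mathcal M},\qquad \partial=\frac1{2\pi n}\frac{d}{df}.$$
Then $\|\partial^ta\|\le1$ for all $t\ge0$. To a tone $(f,\phi)$ we attach the vectors
$$(v_1,\dots,v_6)=e^{i\phi}\big(a,\ ia,\ \partial a,\ i\partial a,\ \partial^2a,\ i\partial^2a\big).$$
We identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $\Re(y^*x)$.

Each tone is assigned a deterministic *order* $d_j\in\{2,\dots,6\}$ and contributes the first $d_j$ of these vectors. Order 2 describes a known pole. Order 3 describes a tone with unknown amplitude, phase and frequency. Order 5 describes the dual certificate for a block prior. Orders 4 and 6 give versions of the last two that hold for all phases simultaneously.

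Let $N=\sum_jd_j$. Let $A$ be the real $2m\times N$ matrix with columns $v_u=v_e(f_j,\phi_j)$, indexed by $u=(j,e)$ with $e\le d_j$.

**Definition II.1.** The *noise gains* of column $u$ and of tone $j$ are
$$H_u=\operatorname{dist}\big(v_u,\operatorname{span}_{\mathbb R}\{v_{u'}:u'\ne u\}\big)^{-2},\qquad h_j=\max_{e\le d_j}H_{(j,e)}.$$

These gains lie in $[1,\infty]$, and adding tones cannot decrease them. When $A$ has full column rank, $H_u$ is the diagonal entry $H_{uu}$ of $H=(A^TA)^{-1}$.

## III. Probabilistic Priors

### A. Noise Gain Above the Critical Count

**Theorem III.1.** *Let $0<\varepsilon\le1$, and let $\mathcal M$ be any sampling pattern with*
$$2m\ge(1+\varepsilon)\rho N.\tag{III.1}$$
*Then, for every $0<b\le1$,*
$$\mathbb E\,\#\{j:h_j>\Gamma(b)\}\le bs,$$
*where*
$$\Gamma(b)=\exp\Big(C\varepsilon^{-3}\log^2\frac{2\rho}{\varepsilon b}\,\log\frac{2\rho\nu}{\varepsilon b}\Big).$$

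The proof occupies Section VI. Note that $h_j$ includes the interference from all other tones, including those that are themselves badly conditioned.

**Corollary III.2.** *Under (III.1), for $0<\eta<1$, the least singular value of $A$ is at least*
$$\sigma:=\big(6s\,\Gamma(\eta/s)\big)^{-1/2}\ \ge\ \exp\Big(-C\varepsilon^{-3}\log^3\frac{2\rho\nu s}{\varepsilon\eta}\Big)$$
*with probability at least $1-\eta$.*

*Proof of Corollary III.2.* By Markov's inequality, every $h_j$ is at most $\Gamma(\eta/s)$ with probability at least $1-\eta$. In that event, $\|H\|\le\operatorname{tr}H\le\sigma^{-2}$. ∎

Exceptional tones cannot be avoided. For uniform frequencies, the closest pair is typically at distance of order $s^{-2}$. If $n=O(s)$, its gains are at least of order $s^2$.

### B. Sharpness

If $2m\le(1-\varepsilon)N$, the kernel of $A$ has dimension at least $\varepsilon N$, so at least $\varepsilon N$ columns have infinite gain. Thus, for the uniform prior, the threshold in (III.1) is sharp for every pattern. The factor $\rho$ is also necessary in a statement that covers all patterns.

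**Proposition III.3.** *Suppose that $p_F=\rho$ on an interval $I$ of positive length, and fix $0<\varepsilon<1$. Let $n=m=\lfloor(1-\varepsilon)\rho N/2\rfloor$, so that $\nu=1$. With probability tending to one as $s\to\infty$, at least $c's$ tones have $h_j\ge c's$. Here $c'>0$ depends only on $\varepsilon$, $\rho$ and $|I|$.*

*Proof of Proposition III.3.* Constants in this proof may depend on these three parameters. With probability tending to one, at least $(1-\varepsilon/8)\rho|I|N$ columns belong to tones in $I$.

Let $V$ be the complex span of those orthonormal vectors $a(t/m)$ for which $t/m$ is within $\varepsilon|I|/4$ of $I$. Then
$$\dim_{\mathbb R}V\le(1-\varepsilon/2)\rho|I|N+2.$$
For a column belonging to a tone in $I$, summation by parts bounds its coefficient on each remaining vector $a(t/m)$ by $O(1/m)$. Its squared distance from $V$ is therefore $O(1/m)$.

Take any set of these columns whose size exceeds $\dim_{\mathbb R}V$ by $g\ge\varepsilon\rho|I|N/8$. The $g$ smallest eigenvalues of its Gram matrix have sum $O(1)$. Either this matrix is singular or its inverse has trace at least a constant times $g^2$. In both cases, some column of the set has gain at least a constant times $s$. Since this holds for every such set, a positive fraction of all columns have gain this large. ∎

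## IV. Block Priors

With $\sigma$ as in Corollary III.2, put
$$w=\frac{\sigma}{2\sqrt{2s}}.\tag{IV.1}$$
Suppose that each $f_j$ is known to lie in a closed arc $\mathcal B_j$ of length at most $w/(2\pi n)$. As in [1, Theorem VI.3], the arcs may be chosen after the frequencies are drawn. Given data $y$ with $\|y-x_{\mathcal M}\|\le\zeta\sqrt m$, we solve the following problem over complex measures:
$$\text{minimize }\|\mu\|_{TV}\quad\text{subject to}\quad\operatorname{supp}\mu\subseteq\bigcup_j\mathcal B_j,\quad\Big\|\int a\,d\mu-\frac y{\sqrt m}\Big\|\le\zeta.\tag{IV.2}$$
For $\zeta=0$, this is the constrained atomic norm minimization that [1] solves by semidefinite programming.

**Theorem IV.1.** *Let $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)\frac52\rho s$. With probability at least $1-\eta$, the following holds for all amplitudes $|c_j|$ and all blocks and data as above. Every minimizer $\hat\mu$ of (IV.2) satisfies*
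$$\sum_j\int_{\mathcal B_j}\big(2\pi n(f-f_j)\big)^2\,d|\hat\mu|\le\frac{3\zeta}w,\qquad\Big(\sum_j|\hat\mu(\mathcal B_j)-c_j|^2\Big)^{1/2}\le\frac{3\zeta}{\sigma w}.$$
*In particular, recovery is exact when $\zeta=0$. If $m\ge(1+\varepsilon)3\rho s$, the conclusion holds simultaneously for all phases.*

*Proof of Theorem IV.1.* Take all orders equal to 5 and work on the event of Corollary III.2. For $j\ne j'$,
$$\sqrt2\,\sigma\le\|a(f_j)-a(f_{j'})\|\le2\pi n|f_j-f_{j'}|,$$
so the blocks are disjoint.

By solving a system with matrix $A^T$, we obtain $q$ with $\|q\|\le\sqrt{2s}/\sigma=1/(2w)$ such that $Q(f)=q^*a(f)$ satisfies
$$e^{i\phi_j}Q(f_j)=1,\qquad\partial Q(f_j)=0,\qquad\Re\big(e^{i\phi_j}\partial^2Q(f_j)\big)=-1.$$
On $\mathcal B_j$ write $\tau=2\pi n(f-f_j)$, so that $|\tau|\le w$. Every $\partial^tQ$ is bounded by $\|q\|$. Taylor's theorem gives
$$|Q(f)|\le1-\frac{\tau^2}2+\frac{\|q\|^2\tau^4}4+\frac{\|q\||\tau|^3}6\le1-\frac{\tau^2}3.$$

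The measure $\mu=\sum_jc_j\delta_{f_j}$ is feasible, and $\|\int a\,d(\hat\mu-\mu)\|\le2\zeta$. Hence
$$\|\hat\mu\|_{TV}\le\|\mu\|_{TV}=\Re\int Q\,d\mu\le\|\hat\mu\|_{TV}-\frac13\int\tau^2d|\hat\mu|+\frac\zeta w.$$
This is the first bound. Expanding $a$ to first order on each block now gives
$$\Big\|\sum_j(\hat\mu(\mathcal B_j)-c_j)\,a(f_j)+\sum_j\Big(\int_{\mathcal B_j}\tau\,d\hat\mu\Big)\partial a(f_j)\Big\|\le2\zeta+\frac{3\zeta}{2w}\le\frac{3\zeta}w.$$
The vector on the left is a real combination of the columns of $A$, so the second bound follows.

For the last assertion, take all orders equal to 6. The singular values of that matrix do not depend on the phases, and it contains the columns used above. ∎

For uniform frequencies and phases, the theorem applies at the count $m=3s$ of [1], with $\varepsilon=1/5$.

## V. Known Poles

Now let $f_1,\dots,f_p$ be known exactly, where $0\le p\le s$. The remaining frequencies and all complex coefficients are unknown.

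**Theorem V.1.** *Let $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)\rho(3s-p)/2$.*

*(a) In circular complex white Gaussian noise of variance $N_0$, all but an expected fraction $b$ of the tones have Cramér–Rao bounds*
$$\mathrm{CRB}(|c_j|)\le\frac{\Gamma(b)N_0}{2m},\qquad\mathrm{CRB}(\phi_j)\le\frac{\Gamma(b)N_0}{2m|c_j|^2},\qquad\mathrm{CRB}(f_j)\le\frac{\Gamma(b)N_0}{8\pi^2mn^2|c_j|^2},$$
*the last for $j>p$.*

*(b) With probability at least $1-\eta$, the following holds for all amplitudes. Let $x'$ have arbitrary coefficients $c_j'$, and frequencies with $f_j'=f_j$ for $j\le p$ and $|f_j'-f_j|\le w/(2\pi n)$ for $j>p$. Then*
$$\sum_j\Big(|c_j'-c_j|^2+(2\pi n)^2|c_j|^2|f_j'-f_j|^2\Big)\le\frac4{\sigma^2m}\,\|x'_{\mathcal M}-x_{\mathcal M}\|^2.$$

*Proof of Theorem V.1.* Take $d_j=2$ for $j\le p$ and $d_j=3$ otherwise, so that $N=3s-p$. The derivatives of $x_{\mathcal M}$ with respect to $|c_j|$, $\phi_j$ and $f_j$ are
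$$\sqrt m\,v_{(j,1)},\qquad \sqrt m\,|c_j|v_{(j,2)},\qquad 2\pi n\sqrt m\,|c_j|v_{(j,3)}.$$
The Fisher information is $2/N_0$ times their real Gram matrix. Part (a) follows from Theorem III.1.

For (b), put $\tau_j=2\pi n(f_j'-f_j)$, and let $E^2$ be the left side of the claimed inequality. We have
$$c_j'a(f_j')-c_ja(f_j)=(c_j'-c_j)a(f_j)+c_j\tau_j\,\partial a(f_j)+r_j,$$
where $\|r_j\|\le w(|c_j'-c_j|+|c_j\tau_j|)$. On the event of Corollary III.2, the sum of the main terms has norm at least $\sigma E$. The remainders contribute at most $w\sqrt{2s}\,E=\sigma E/2$. ∎

Since $H_u\ge1$, the expressions in (a) with $\Gamma(b)$ replaced by 1 are lower bounds even for an isolated tone. Part (b) makes any estimator stable if it fits the data and places one tone in each block. It does not assert that (IV.2) succeeds at this count.

## VI. Performance Analysis

A large noise gain signals an approximate linear dependence among the columns. Because a tone is random, such a dependence can usually be differentiated many times. Many derivatives of the atoms with very large gain then lie close to a subspace determined by the tones with somewhat smaller gain. Under (III.1), these derivatives require more dimensions than the tones have parameters. The number of tones above a given gain must therefore fall geometrically as that gain is repeatedly multiplied by a fixed factor.

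### A. Generic Rank and Differentiation

We first extend the rank statement of [1, Proposition VI.4].

**Proposition VI.1.** *If $N\le2m$, then $A$ has full column rank almost surely, and $\mathbb E\log h_j<\infty$.*

*Proof of Proposition VI.1.* Let a complex subspace have codimension at least $r$, and choose independent vectors $y_1,\dots,y_r$ orthogonal to it. The analytic functions $y_t^*a(f)$ are linearly independent, so their Wronskian is nonzero almost everywhere. By induction over the tones, the vectors $\partial^ta(f_j)$ with $t<r_j$ are almost surely independent over $\mathbb C$ whenever $\sum_jr_j\le m$.

Take $r_j=\lfloor d_j/2\rfloor$. For odd $d_j$, let $z_j$ be the component of $\partial^{r_j}a(f_j)$ orthogonal to the complex span of these vectors. Split the tones of odd order into two groups whose sizes differ by at most one. Since $\lceil N/2\rceil\le m$, the $z_j$ within each group are almost surely independent.

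The vectors $(\lambda_jz_j,\bar z_j)$ are then independent when $\lambda_j=1$ on one group and $\lambda_j=0$ on the other. Some maximal minor is thus a nonzero polynomial in the $\lambda_j$, and it is almost surely nonzero at $\lambda_j=e^{2i\phi_j}$. This excludes a real dependence among the $e^{i\phi_j}z_j$ and proves full rank.

Finally, Hadamard's inequality gives $h_j\le1/\det(A^TA)$. The logarithm of a nonzero trigonometric polynomial is integrable, and our densities are bounded. ∎

We use the following classical estimate; see [13]. If $g$ is a scalar trigonometric polynomial of degree at most $D$ on $\mathbb R/\mathbb Z$, then
$$\big|\{f:|g'(f)|>y|g(f)|\}\big|\le CD/y\qquad(y>0).\tag{VI.1}$$
We need a vector version in which the norm may be chosen after the point $f$.

**Proposition VI.2.** *Let $g=(g_u)$ be a finite vector of trigonometric polynomials of degree at most $D$, and let $K\ge1$. Outside a set of measure at most $CKD/y$,*
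$$\sum_u\omega_u|g_u'(f)|^2\le y^2\sum_u\omega_u|g_u(f)|^2$$
*simultaneously for all weights $\omega_u\in(0,1]$ with $\sum_u\log(1/\omega_u)\le K$.*

*Proof of Proposition VI.2.* Let $z$ be a standard complex Gaussian vector. If $\|g'(f)\|>y\|g(f)\|$, then $|z^*g'(f)|>(y/4)|z^*g(f)|$ with probability at least $1/2$. By Fubini's theorem, (VI.1) holds for vectors in the Euclidean norm.

Color the indices independently and uniformly with $\lceil8K\rceil$ colors. Call $f$ exceptional if, with probability greater than $1/4$, some color class $U$ has $\|g_U'(f)\|>(y/2)\|g_U(f)\|$. The exceptional set has measure at most $CKD/y$.

Fix a nonexceptional $f$ and an index set $I$ with $|I|\le2K$. An index outside $I$ shares a color with $I$ with probability at most $1/4$. With probability at least $1/2$, such indices therefore carry at most half of $\|g'_{I^c}(f)\|^2$. Some coloring has this property and has no violating class. Summing over its classes that avoid $I$ gives
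$$\|g'_{I^c}(f)\|^2\le\tfrac12y^2\|g_{I^c}(f)\|^2.$$

For $0<t<1/2$, the set $I=\{u:\omega_u\le t\}$ has at most $2K$ elements. Integrate the last inequality over these $t$, and use $\omega_u/2\le\min(\omega_u,1/2)\le\omega_u$. ∎

The next proposition extracts bounds on individual derivatives from a differential relation, even when its leading coefficient is small.

**Proposition VI.3.** *Let $r\le2$, $R\ge1$ and $k'\ge1$. Let $z$ be a smooth vector function, let $\beta_0,\dots,\beta_r$ be smooth complex functions, and put $F=\sum_l\beta_l\partial^lz$. Suppose that at some point $\max_l|\beta_l|>0$ and:*

- *$\|\partial^tz\|\le1$ for all $t$, and $\|\partial^tz\|\le\tau$ for $t<r$;*
- *$|\partial^t\beta_l|\le R^t|\beta_l|$ and $\|\partial^tF\|\le\tau R^t\max_l|\beta_l|$ for $0\le t\le k'$.*

*Then, at that point, $\|\partial^tz\|\le2\tau(CRk')^t+R^{t-k'}$ for $t\le k'$.*

*Proof of Proposition VI.3.* Two nonzero terms among the $|\beta_l|S^l$ are within a factor 16 of each other only when $\log S$ lies in an interval of length at most $2\log16$. There are at most three pairs. We can thus choose $S\in[16Rk',16^8Rk']$ so that one term, with index $l_*$, is at least 16 times each of the others.

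Put $X_t=\|\partial^tz\|/S^t$ and $X=\sup_tX_t$. For $t\le k'$, expand $\partial^tF$ by Leibniz's rule and isolate $\beta_{l_*}\partial^{l_*+t}z$. This gives
$$X_{l_*+t}\le\tau+\Big[(1+R/S)^t-1+\tfrac18(1+R/S)^t\Big]X\le\tau+X/2.$$
Also, $X_t\le\tau$ for $t<l_*$ and $X_t\le S^{-k'}$ for $t>k'$. Hence $X\le\max(2\tau,S^{-k'})$, which proves the claim. ∎

### B. Counting Dimensions

**Proposition VI.4.** *There is an absolute integer $C_1$ with the following property. Assume (III.1), and let $1\le k\le m$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C\varepsilon^{-1}me^{-c\varepsilon^2k}$, and with $Z=0$ if $k=m$, such that*
$$\sum_{j\in Y}d_j\le\frac{\dim_{\mathbb R}V}{1+\varepsilon/4}+2Z$$
*for every complex subspace $V$ and every set $Y$ of tones satisfying*
$$\operatorname{dist}(\partial^ta(f_j),V)\le\tfrac\varepsilon4(2k\nu)^{-C_1k}\qquad(j\in Y,\ t<k).\tag{VI.2}$$

*Proof of Proposition VI.4.*

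*Rescaling.* Put $x_l=l/n$. Following [14], we find weights $W_l>0$ such that the orthogonal projection onto $\{(W_lP(x_l))_{l\in\mathcal M}:\deg P<k\}$ has constant diagonal $k/m$.

If $k=m$, take $W_l=1$. Otherwise, let $z_l=(1,x_l,\dots,x_l^{k-1})^T$ and minimize
$$\log\det\sum_le^{y_l}z_lz_l^T\qquad\text{subject to}\quad\sum_ly_l=0.$$
By the Cauchy–Binet formula, the determinant is a sum of terms $\exp(\sum_{l\in U}y_l)$ over all $k$-subsets $U$, each with a positive coefficient. The objective is therefore coercive and has a minimizer. There its partial derivatives are equal. They are the diagonal entries of the projection for $W_l=e^{y_l/2}$, and they sum to $k$.

Normalize so that the largest weight is $W_{l_*}=1$. For every real polynomial $P$ of degree less than $k$,
$$P(x_{l_*})^2\le\frac km\sum_lW_l^2P(x_l)^2.\tag{VI.3}$$

*Cost of the rescaling.* Let $\kappa=(4k^2)^{-3}/\nu$. We claim that there are $k$ points $x_l$, at mutual distances at least $\kappa$, with $W_l^2\ge\kappa^{2k}/(2k^3)$.

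Suppose first that $m\ge2k^2$. Taking $P=1$ in (VI.3) shows that at least $m/(2k)$ weights have $W_l^2\ge1/(2k)$. Select every $\lfloor m/(2k^2)\rfloor$-th of these points and apply (II.1).

If $m<2k^2$, all points are $\kappa$-separated by (II.1), and the case $k=m$ is immediate. For $k<m$, select the $k$ heaviest points, including $x_{l_*}$, and let $W_*$ be their least weight. Let $P$ be the monic polynomial whose roots are the selected points other than $x_{l_*}$. Since $|P|\le1$ on $[0,1]$, (VI.3) gives $kW_*^2\ge(1-k/m)\kappa^{2k}\ge\kappa^{2k}/m$. This proves the claim.

Let $W=\operatorname{diag}(W_l)$. Choose real polynomials $P_1,\dots,P_k$ of degree less than $k$ such that the vectors
$$e_t(f)=WP_t(-i\partial)a(f)$$
are orthonormal at $f=0$, and hence at every $f$. The constant diagonal means that $W_l^2\sum_tP_t(x_l)^2=k$. Lagrange interpolation at the selected points bounds the sum of the absolute coefficients of each $P_t$ by $(2k\nu)^{C_1k}$. This defines $C_1$.

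*Averaging.* The projections $\Pi(f)=\sum_te_t(f)e_t(f)^*$ satisfy $\int_0^1\Pi(f)\,df=(k/m)I$, because the sample times are distinct integers. Thus $\mathbb E\Pi(f_j)\preceq\rho(k/m)I$. Put
$$\Psi=\sum_jd_j\Pi(f_j),\qquad\lambda=\frac{2k}{1+\varepsilon/2},\qquad Z=\operatorname{tr}(\Psi-\lambda I)_+.$$
If $k=m$, then $\Psi=NI$ and $Z=0$. In general, for $\theta=\varepsilon/24$,
$$\mathbb Ee^{\theta d_j\Pi(f_j)}=I+(e^{\theta d_j}-1)\mathbb E\Pi(f_j)\preceq\exp\big(\theta(1+6\theta)d_j\rho k/m\big)I.$$
Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian matrices one tone at a time, as in [15]. We obtain
$$\mathbb EZ\le\frac{e^{-\theta\lambda}}\theta\,\mathbb E\operatorname{tr}e^{\theta\Psi}\le\frac m\theta\exp\Big(2k\theta\Big[\frac{1+\varepsilon/4}{1+\varepsilon}-\frac1{1+\varepsilon/2}\Big]\Big)\le\frac{Cm}\varepsilon e^{-c\varepsilon^2k}.$$

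Since $\|W\|=1$, condition (VI.2) gives $\operatorname{dist}(e_t(f_j),WV)\le\varepsilon/4$. Taking the trace of $\Psi$ compressed to $WV$ yields
$$k(1-\varepsilon^2/16)\sum_{j\in Y}d_j\le\lambda\dim_{\mathbb C}V+Z.$$
The result follows from $(1-\varepsilon^2/16)(1+\varepsilon/2)\ge1+\varepsilon/4$. ∎

### C. The Recursion

Fix $\mathcal M$ and $p_F$. For $0\le\varepsilon\le1$, let $\Lambda(\varepsilon)$ be the maximum of
$$\frac1s\,\mathbb E\sum_j(1+\log h_j)$$
over all lists of orders $(d_1,\dots,d_s)$ satisfying (III.1). Set $\Lambda(\varepsilon)=1$ if there is no such list. There are finitely many lists, so Proposition VI.1 gives $\Lambda(\varepsilon)\le\Lambda(0)<\infty$.

**Proposition VI.5.** *The conclusion of Theorem III.1 holds with $\log\Gamma(b)$ replaced by*
$$C\varepsilon^{-3}\log^2\frac{2\rho}{\varepsilon b}\,\log\frac{2\rho\nu\Lambda(\varepsilon/2)}{\varepsilon b}.$$

*Proof of Proposition VI.5.* Write $\Lambda=\Lambda(\varepsilon/2)$.

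*Step 1: Limiting the influence of one tone.* Repeat the list of orders as many times as (III.1) permits, using independent tones. By monotonicity and the symmetry between the copies, it suffices to treat the enlarged list. We may therefore assume $m\le12\rho s$.

A superscript $(j)$ indicates that tone $j$ has been deleted, and $u\notin j$ ranges over the columns of the other tones. Put
$$\Delta_j=\sum_{u\notin j}\log\frac{H_u}{H_u^{(j)}},\qquad\Phi=\sum_u\log H_u.$$
Then $0\le\Delta_j\le\Phi-\Phi^{(j)}$.

Let $s_d$ be the number of tones of order $d$. Independently for each $d$, increase this number to a uniformly chosen integer in $[s_d,\,s_d+\lfloor\varepsilon s_d/4\rfloor]$. Every resulting list satisfies (III.1) with $\varepsilon/2$, has at most $2s$ tones, and has $0\le\mathbb E\Phi\le12s\Lambda$.

For a tone of order $d$, the quantity $\mathbb E(\Phi-\Phi^{(j)})$ is the increment of $\mathbb E\Phi$ in the number of such tones. These increments telescope over at least $\varepsilon s_d/4$ values, and there are at most $2s_d$ such tones. Averaging shows that some enlarged list satisfies
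$$\mathbb E\sum_j\Delta_j\le Cs\Lambda/\varepsilon.\tag{VI.4}$$
We work with that list and again call its length $s$. It suffices to bound its expected exceptional fraction by $b/2$.

For a small absolute constant $c_0$, set
$$\delta=c_0\varepsilon b,\qquad K=\frac\Lambda{\varepsilon\delta},\qquad k=\min\Big\{m,\Big\lceil\frac C{\varepsilon^2}\log\frac{2\rho}\delta\Big\rceil\Big\},$$
$$k'=(C_1+2)k,\qquad R=16\nu\rho Kk'/\delta.$$
The constant in $k$ is chosen so that Proposition VI.4, applied with $\varepsilon/2$, gives $\mathbb EZ\le\delta s$.

*Step 2: A dependence that can be differentiated.* Fix a column $u_0=(j,e)$ and condition on the other tones. Let $\Pi_0$ be the real orthogonal projection onto the complement of their columns. As functions of a variable tone $(f,\phi)$, define
$$B=[v_1,\dots,v_{d_j}],\qquad G=B^T\Pi_0B,$$
and let $\alpha$ be the $e$-th column of the adjugate of $G$. Decompose
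$$B\alpha=\sum_{u\notin j}g_u\sqrt{H_u^{(j)}}\,v_u+\xi,\qquad\xi=\Pi_0B\alpha.$$
The entries of $\alpha$, $g$ and $\xi$ are real trigonometric polynomials of degree at most $11n$ in $f$ and at most 11 in $\phi$. Their coefficients depend only on the other tones.

Divide $\alpha$, $g$ and $\xi$ by the number $\sqrt{H_{u_0}}\det G(f_j,\phi_j)$. Put $\omega_u=H_u^{(j)}/H_u$ and $\gamma_u=\sqrt{\omega_u}\,g_u$. With $H$ and $\omega$ held at their realized values, we have the identity
$$B\alpha=\sum_{u\notin j}\gamma_u\sqrt{H_u}\,v_u+\xi\qquad\text{for all }(f,\phi).\tag{VI.5}$$

At $(f_j,\phi_j)$, the matrix $G^{-1}$ is the diagonal block of $H$ belonging to tone $j$. Moreover, column $u_0$ of $AH$ has squared norm $H_{u_0}$ and is orthogonal to the columns of the other tones. Consequently, at this point,
$$\alpha_e=\sqrt{H_{u_0}},\qquad\|\xi\|=1,\qquad\gamma_u=-\frac{H_{uu_0}}{\sqrt{H_uH_{u_0}}}.$$
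Deleting column $u_0$ changes $H_u$ to $H_u(1-\gamma_u^2)$, which is at least $H_u^{(j)}$. Thus $\gamma_u^2\le1-\omega_u\le\log(1/\omega_u)$, and so $\|\gamma\|^2\le\Delta_j$.

Write $\beta_l=\alpha_{2l+1}+i\alpha_{2l+2}$, where a missing entry is zero. Call tone $j$ *regular* if $\Delta_j\le K$ and, for each $e\le d_j$, the following bounds hold at $(f_j,\phi_j)$:
$$\|\partial^t\gamma\|\le R^t\sqrt K,\qquad\|\partial^t\xi\|\le R^t,\qquad|\partial^t\beta_l|\le R^t|\beta_l|\qquad(t\le k'),$$
$$\|\partial_\phi\gamma\|\le R\sqrt K,\qquad\|\partial_\phi\xi\|\le R.$$

Apply Proposition VI.2 to the unnormalized polynomials $g$, $\xi$, $\beta_l$ and their successive derivatives, in one variable with the other held fixed. Its conclusion is unaffected by the normalization. It also permits the realized weights $\omega$, since $\sum_u\log(1/\omega_u)=\Delta_j$.

There are $O(k')$ applications, and each exceptional set has probability at most $C\rho K/R$. Together with (VI.4), this shows that the number $D$ of irregular tones satisfies
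$$\mathbb ED\le C\delta s.\tag{VI.6}$$

*Step 3: A small complex subspace.* Fix $L\ge1$ and put
$$N(L)=\sum_{j:\,h_j>L}d_j.$$
Call the last column of a tone of odd order *unpaired*, and all other columns *paired*. If $v_u$ is paired, then $iv_u$ is, up to sign, a column of the same tone.

For $u=(j,e)$, let $\lambda_u=h_j$ if $u$ is paired and $\lambda_u=H_u$ otherwise. Thus $H_u\le\lambda_u\le h_j$. Define
$$T=\sum_u\lambda_uv_uv_u^T,\qquad T_{\mathbb C}=T+\sum_u\lambda_u(iv_u)(iv_u)^T.$$
The second operator is the complex Hermitian matrix $\sum_u\lambda_uv_uv_u^*$, regarded as a real operator.

Let $V_0$ be the real span of the columns of tones with $h_j>L$, together with $v_u$ and $iv_u$ for all irregular tones. Then $\dim V_0\le N(L)+12D$. The compression of $T$ to $V_0^\perp$ has trace at most $6sL$. Adjoin its eigenvectors with eigenvalue greater than $L/\delta$ to $V_0$, obtaining $V_1$. This adds at most $6\delta s$ dimensions. The projection $\pi_1$ onto $V_1^\perp$ satisfies $\|\pi_1T\pi_1\|\le L/\delta$.

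We claim that
$$\lambda_u\|\pi_1(iv_u)\|^2\le L_1:=4R^2KL/\delta\qquad\text{for every }u.\tag{VI.7}$$
This is immediate if $h_j\le L$. The left side vanishes if $j$ is irregular, or if $h_j>L$ and $u$ is paired.

In the remaining case, $j$ is regular, $h_j>L$, and $u=(j,d_j)$ is unpaired. Differentiate (VI.5), with $e=d_j$, in $\phi$. Since $\partial_\phi B=iB$, the left side at $(f_j,\phi_j)$ equals $\sqrt{H_u}\,iv_u$ modulo $V_0$. Applying $\pi_1$ gives
$$\sqrt{H_u}\,\|\pi_1(iv_u)\|\le\sqrt{L/\delta}\;R\sqrt K+R,$$
which proves (VI.7).

The compression of $T_{\mathbb C}$ to $V_1^\perp$ therefore has trace at most $12sL_1$. Let $V$ be the spectral subspace of $T_{\mathbb C}$ for eigenvalues greater than $L_2:=L_1/\delta$. It is a complex subspace. Let $\pi$ project onto $V^\perp$. By eigenvalue interlacing,
$$\dim_{\mathbb R}V\le N(L)+12D+18\delta s,\qquad\|\pi T_{\mathbb C}\pi\|\le L_2.\tag{VI.8}$$

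*Step 4: Derivatives lie near this subspace.* Let $\Omega=R^{C_2k}$, with $C_2$ a large absolute constant. Suppose that $j$ is regular and $h_j>\Omega L$. Choose $e$ with $H_{(j,e)}=h_j$. Put $z(f)=\pi a(f)$ and $r=\lceil d_j/2\rceil-1$.

Since $\pi$ is complex linear, (VI.5) at $\phi=\phi_j$ gives
$$e^{i\phi_j}\sum_{l=0}^r\beta_l\,\partial^lz=\pi\Big(\sum_{u\notin j}\gamma_u\sqrt{H_u}\,v_u+\xi\Big).$$
At $f_j$, we have $\max_l|\beta_l|\ge\sqrt{h_j}$. By regularity and (VI.8), the $t$-th derivative of the right side has norm at most $2R^t\sqrt{KL_2}$ for $t\le k'$. For $l<r$, column $(j,2l+1)$ is paired, so $h_j\|\partial^lz(f_j)\|^2\le L_2$.

Proposition VI.3 thus applies with
$$\tau=2\sqrt{KL_2/h_j}\le\frac{4RK}{\delta\sqrt\Omega}\le\frac{R^2}{\sqrt\Omega}.$$
If $C_2$ is large enough, it gives, for all $t<k$,
$$\operatorname{dist}(\partial^ta(f_j),V)\le2\tau(CRk')^k+R^{-(C_1+1)k}\le\tfrac\varepsilon8(2k\nu)^{-C_1k}.$$
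This is (VI.2) with $\varepsilon/2$ in place of $\varepsilon$.

*Step 5: Iteration.* Proposition VI.4 now yields
$$N(\Omega L)\le6D+\frac{\dim_{\mathbb R}V}{1+\varepsilon/8}+2Z.$$
Taking expectations and using (VI.6) and (VI.8), we obtain
$$\mathbb EN(\Omega L)\le\frac{\mathbb EN(L)}{1+\varepsilon/8}+C\delta s.$$
Since $N(1)\le6s$, iterating $J$ times gives
$$\mathbb EN(\Omega^J)\le6s(1+\varepsilon/8)^{-J}+C\delta s/\varepsilon.$$
This is at most $bs/2$ when $J=\lceil C\varepsilon^{-1}\log(2/b)\rceil$ and $c_0$ is small enough. Finally, $\log\Omega^J=C_2Jk\log R$ has the asserted bound. ∎

It remains to remove the dependence on $\Lambda$.

*Proof of Theorem III.1.* Proposition VI.5 bounds the quantiles of $\log h_j$ for a uniformly chosen index $j$. Integrate over $b\in(0,1)$ and maximize over the lists of orders. For $0<\varepsilon\le1$, this gives
$$\Lambda(\varepsilon)\le C\varepsilon^{-3}\log^2\frac{2\rho}\varepsilon\,\log\frac{2\rho\nu\Lambda(\varepsilon/2)}\varepsilon\le C\rho\nu\,\varepsilon^{-4}\Lambda(\varepsilon/2)^{1/2}.$$
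The number $F=\sup_{0<\varepsilon\le1}\varepsilon^8\Lambda(\varepsilon)$ is finite, because $F\le\Lambda(0)$. The last inequality implies $F\le16C\rho\nu\sqrt F$. Hence
$$\Lambda(\varepsilon)\le C(\rho\nu)^2\varepsilon^{-8}.$$
Substituting this bound into Proposition VI.5 completes the proof. ∎
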